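# Assumption-Free Inference for Arbitrary Designs: The Threshold Is n/p = 1/α

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations per covariate are needed for useful finite-sample inference in a linear model with an arbitrary fixed design and exchangeable errors. Let $1/\alpha$ be an integer. If $n>p/\alpha$, a new Volume Permutation Test gives, for every design and every linear hypothesis, a bounded confidence ellipsoid with exact coverage $1-\alpha$. It runs in polynomial time, and the variance of its centre is at most $(n-p)/(n-p/\alpha)$ times that of least squares. If $n<p/\alpha$, there is a design on which no valid test is consistent and no valid interval has length bounded in probability uniformly in the coefficients, even for independent and identically distributed errors. When $p/n$ stays below $\alpha$, validity also costs no asymptotic power. We construct a valid test that matches the F-test calibrated by an oracle who knows the error distribution, under mild conditions on that distribution and none on the design.

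## 1 Introduction

We study the linear model

$$y=\beta_0\mathbf 1+X\beta+\epsilon, \tag{1}$$

in which $X\in\mathbb R^{n\times p}$ is fixed, $(\mathbf 1,X)$ has full column rank and $n\ge p+2$. Centring the columns of $X$ changes only $\beta_0$, so we take them to be centred. The goal is to test

$$H_0:\theta=0,\qquad \theta=R^T\beta,\quad R\in\mathbb R^{p\times r}\text{ of rank }r,$$

or to give a confidence region for $\theta$, under one assumption.

**A1** The law of $\epsilon$ is invariant under permutations of its coordinates.

We call a test *valid* if its Type I error is at most $\alpha$ under A1. We call it *exact* if, in addition, the Type I error equals $\alpha$ whenever $\epsilon$ has a density.

Classical tests are not valid in this sense. Without normality, the F-test needs conditions on the design even asymptotically (Huber, 1973; Calhoun, 2011). The residual bootstrap can fail unless $p/n\to0$ (Bickel & Freedman, 1983). The main finite-sample results are as follows.

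- The Cyclic Permutation Test (CPT) of Lei & Bickel (2021) is valid for every design when $n/p\ge1/\alpha-1$. Its power depends on a row ordering found by heuristic search and has no guarantee. Its confidence regions are unbounded when $r>1$.
- The residual permutation test (Wen et al., 2025) is valid for $p<n/2$. Its power is established when the tested covariate has an independent random component.
- Permutation-augmented regression (Guan, 2024; Hilbert et al., 2025) has Type I error at most $2\alpha$. Its power can collapse on unfavourable designs, and Wang et al. (2025) and Li et al. (2026) choose the permutations to improve it.
- Pouliot (2024) and D'Haultfœuille & Tuvaandorj (2024) give further finite-sample tests, aimed at robustness to heteroscedasticity.

The condition of Lei & Bickel has been treated as a limitation of their construction. However, validity alone is achieved by never rejecting. To our knowledge, none of these works guarantees power for every design, and it was not known when such a guarantee is possible.

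We show that the boundary is $n=p/\alpha$. For integer $1/\alpha$, one observation more permits exact and bounded regions for every design, computed in polynomial time (Theorem 1). This addresses both questions left open by Lei & Bickel: bounded regions for $r>1$, and an efficient substitute for the ordering search. With one observation fewer, no procedure works for every design (Theorem 2). When $p/n$ stays below $\alpha$, a valid test attains the power of the oracle F-test along every sequence of designs and hypotheses (Theorem 3). All proofs are in the Appendix.

## 2 Volume Permutation Test

### 2.1 Main idea

Let $M=m+1\ge1/\alpha$. Take permutation matrices $P_0=I,P_1,\dots,P_m$, independent of $\epsilon$, and form

$$A=(P_0X,P_1X,\dots,P_mX)\in\mathbb R^{n\times Mp}.$$

Model (1) is a regression on $(\mathbf 1,A)$ in which the blocks of $A$ have coefficients $\beta,0,\dots,0$. Let $\hat\gamma_0,\dots,\hat\gamma_m$ be their least squares estimates and put $S_j=R^T\hat\gamma_j$. Then $S_0$ estimates $\theta$, while $S_1,\dots,S_m$ estimate zero and serve as copies of the estimation error. Permuted covariates were used as extra regressors by Guan (2024), and they act as negative controls in the manner of knockoffs (Barber & Candès, 2015).

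Write $\Omega=R^T(X^TX)^{-1}R$, $\|c\|_\Omega^2=c^T\Omega^{-1}c$ and $k=\lfloor\alpha M\rfloor$. Let $\hat\rho$ be the $k$th largest of $\|S_1\|_\Omega,\dots,\|S_m\|_\Omega$. The confidence region is

$$\mathcal I=\{c\in\mathbb R^r:\|S_0-c\|_\Omega\le\hat\rho\}, \tag{2}$$

and we reject $H_0$ if $0\notin\mathcal I$.

### 2.2 Construction for Type I error control

Throughout, $\Pi$ is a uniformly random permutation matrix independent of everything else. We need two conditions.

**C1** The tuple $(\Pi P_0,\dots,\Pi P_m)$ is exchangeable.

**C2** The matrix $A$ has full column rank almost surely.

**Proposition 1.** *Under A1, C1 and C2, the tuple $(S_0-\theta,S_1,\dots,S_m)$ is exchangeable and does not depend on $(\beta_0,\beta)$. Hence $\mathbb P(\theta\notin\mathcal I)\le k/M\le\alpha$, and $\mathbb P(\theta\notin\mathcal I)=k/M$ if $\epsilon$ has a density.*

As in Ramdas et al. (2023), the permutations need not form a group.

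### 2.3 Construction for power under arbitrary designs

Independent uniform permutations satisfy C1 but not C2. Consider the design that, before centring, is

$$X_*=\begin{pmatrix}I_p\\0\end{pmatrix}. \tag{3}$$

It describes $p$ treated units, each with its own effect, and $n-p$ controls. Here C2 requires the $M$ images of the treated rows to be disjoint. For uniform permutations this has vanishing probability once $p/\sqrt n\to\infty$.

Instead, we weight each tuple by the squared volume that it spans:

$$\mathbb P(P_1,\dots,P_m)\propto\det(A^TA). \tag{4}$$

We call the result the *Volume Permutation Test* (VPT). The following identity shows that the normalizing constant is positive for every design as soon as $n>Mp$.

**Lemma 1.** *Let $Z\in\mathbb R^{n\times s}$ have orthonormal columns in $\mathbf 1^\perp$, and let $K$ be the orthogonal projection onto an $h$-dimensional subspace of $\mathbf 1^\perp$. Then*

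$$\mathbb E\det(Z^T\Pi^TK\Pi Z)=\binom hs\Big/\binom{n-1}s .$$

This averaging principle underlies the work of Marcus et al. (2018) and Hall et al. (2018) on Ramanujan graphs. We combine it with a ratio-of-determinants argument from volume sampling of rows (Avron & Boutsidis, 2013; Dereziński & Warmuth, 2018).

**Theorem 1.** *Assume A1 and $n>Mp$, and let $\kappa=(n-p)/(n-Mp)$. For every $X$ and $R$ the following hold.*

*(a) The law (4) exists and satisfies C1 and C2. The region (2) is a bounded ellipsoid whose radius does not depend on $(\beta_0,\beta)$. The VPT is valid, and it is exact if $\alpha M$ is an integer.*

*(b) Suppose $\mathbb E\epsilon_1^2<\infty$ and let $\sigma^2=\mathbb E(\epsilon_1-\epsilon_2)^2/2$. Then $\mathbb ES_0=\theta$, and*

$$\operatorname{cov}(S_0)\preceq\kappa\sigma^2\Omega,\qquad \mathbb E\hat\rho^2\le\frac mk\,r\kappa\sigma^2,\qquad \mathbb P(0\in\mathcal I)\le\frac{2(1+m/k)\,r\kappa\sigma^2}{\|\theta\|_\Omega^2}.$$

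*(c) The law (4) can be sampled exactly with a number of arithmetic operations polynomial in $n$.*

The ordinary least squares estimator $\hat\theta$ has covariance $\sigma^2\Omega$, so $\kappa$ bounds the loss in variance. For $\alpha=0.05$, $M=20$, $n=1000$ and $p=25$, we have $\kappa=1.95$ whatever the design.

When $p/n\to0$ the loss disappears. Let $U=X(X^TX)^{-1}R\,\Omega^{-1/2}$, which has orthonormal columns, and let $B$ index its $M$ longest rows. Let $X^+$ be a basis of the space spanned by $X$ and the centred indicators of the individual rows in $B$.

**Proposition 2.** *Let $r$ be fixed, $M\to\infty$ and $M(p+M)/n\to0$. Let the errors be independent and identically distributed (i.i.d.) from a fixed law with finite variance. Draw the permutations from (4) with $X^+$ in place of $X$, and compute (2) with $X$. Then C1 and C2 hold for large $n$. Moreover, both $\|S_0-\hat\theta\|_\Omega$ and the Lévy distance between the empirical law of $\|S_1\|_\Omega,\dots,\|S_m\|_\Omega$ and the law of $\|\hat\theta-\theta\|_\Omega$ tend to zero in probability.*

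### 2.4 Implementation of the VPT

**Step 1** For $j=1,\dots,m$, let $K_j$ project onto the orthogonal complement of $(\mathbf 1,P_0X,\dots,P_{j-1}X)$. Draw $P_j$ with probability proportional to $\det(X^TP_j^TK_jP_jX)$, one row at a time, using formula (8) in the Appendix.

**Step 2** Regress $y$ on $(\mathbf 1,A)$ and compute $S_0,\dots,S_m$.

**Step 3** Report (2).

Step 1 is polynomial but expensive. If a search has already found permutations $Q_0,\dots,Q_m$ for which $(Q_0X,\dots,Q_mX)$ has full column rank, one may list them in uniformly random order and set $P_j=Q_0^TQ_j$. This also satisfies C1 and C2, because $\Pi Q_0^T$ is uniform and independent of the order.

## 3 Necessity of the Condition on n/p

On the design (3), an outlier in a treated unit cannot be told apart from a treatment effect. Under A1, a single outlier falls among the treated units with probability $p/n$. This gives an impossibility result of the kind found by Bahadur & Savage (1956). Let $\mathcal F$ be the class of finite scale mixtures of centred normal laws, and let $e_i$ be the $i$th coordinate vector.

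**Theorem 2.** *Let $n<p/\alpha$, $X=X_*$ and $\theta=\beta_1+\dots+\beta_p$. The procedures below may be randomized.*

*(a) For every valid test, every $s$ and every $\sigma>0$, there is an $i\le p$ such that the power at $\beta_0=0$, $\beta=se_i$ under i.i.d. $N(0,\sigma^2)$ errors is at most $\alpha n/p$.*

*(b) Now consider only i.i.d. errors with law in $\mathcal F$. Suppose that, for each such law, the Lebesgue measure of a confidence set is bounded in probability uniformly in $(\beta_0,\beta)$. Then the infimum of its coverage is at most $1-p/n<1-\alpha$. Similarly, suppose that the power of a test at $\beta_0=0$, $\beta=se_i$ tends to one as $|s|\to\infty$, for each $i$ and each such law. Then the supremum of its Type I error is at least $p/n>\alpha$.*

For integer $1/\alpha$, Theorem 1 with $M=1/\alpha$ and Theorem 2 settle every case except $n=p/\alpha$. In the range $(1/\alpha-1)p\le n<p/\alpha$ the CPT remains valid, but no ordering makes it consistent on $X_*$.

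**Remark 1.** The obstruction is not confined to a null set of designs. For the design $X_*+E$, the proof of (a) gives the bound $\alpha n/p+|s|\|E\|/\sigma$.

**Remark 2.** The threshold is the same when $1/\alpha$ is not an integer. If $p<\alpha(n-1)$, the test that rejects when the F-statistic exceeds $(n-p-1)/\{\alpha(n-1)-p\}$ is valid and inverts to a bounded ellipsoid. It is very conservative for normal errors.

## 4 Oracle Power up to the Threshold

### 4.1 Main idea

The factor $\kappa$ diverges as $p/n$ approaches $\alpha$, and so does the critical value in Remark 2. We now show that this deterioration can be avoided.

Let $G$ be the projection onto the orthogonal complement of $(\mathbf 1,X)$, let $d=n-p-1$ be its rank, and let $H=UU^T$. The standardized F-statistic is

$$T(y)=\sqrt r\left(\frac{\|Hy\|^2/r}{\|Gy\|^2/d}-1\right),$$

with $T(y)=0$ if $Gy=0$. An oracle who knows the law of $\epsilon$ rejects when $T(y)>t_\alpha$, where $t_a=\inf\{t:\mathbb P(T(\epsilon)>t)\le a\}$. For normal errors this is the F-test.

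Let $V_0=\{\beta_0\mathbf 1+X\beta:\beta_0\in\mathbb R,\ R^T\beta=0\}$. Under $H_0$, the error vector is one of the *candidates* $v\in y+V_0$. Given a statistic $W$, put

$$\mathrm{pv}(v)=\mathbb P\{W(\Pi v)\ge W(v)\},\qquad\text{and reject if }\ \mathrm{pv}(v)\le\alpha\ \text{ for all }v\in y+V_0. \tag{5}$$

This test is non-randomized. It is valid for every design, since rejection under $H_0$ implies $\mathrm{pv}(\epsilon)\le\alpha$. Its acceptance region is a projection of a Borel set and so is universally measurable.

Maximizing a p-value over nuisance parameters is standard (Berger & Boos, 1994; Dufour, 2006). The difficulty is to choose $W$ so that the maximization costs nothing. Every candidate whose empirical law differs from the error law must be rejected on the evidence of the residuals.

### 4.2 Construction for high power

Fix $q\in\{2,4\}$. For non-constant $v$, let $s_v^2=n^{-1}\sum_i(v_i-\bar v)^2$ and $v^\circ=(v-\bar v\mathbf 1)/s_v$. Call $v$ *spiky* if $\|v^\circ\|_\infty>n^{1/q}/\log n$, and *tame* otherwise.

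The *profile* $\omega_i$ of row $i$ of $G$ consists of $G_{ii}$, the positive off-diagonal entries in decreasing order, and the negative off-diagonal entries in increasing order. Both lists are padded with zeros to infinite length.

Let $D_1,D_2,\dots$ enumerate the following statistics, in an order that does not depend on $n$:

(i) $\|Gv^\circ\|^2/d$;

(ii) $\sum_i g_l(v_i^\circ)(Gv^\circ)_i\big/\sum_i|v_i^\circ|^q$ for $l=0,1,\dots$, where $g_l(x)=\operatorname{sgn}(x)|x|^{q-1}I(|x|>l)$;

(iii) $n^{-1}\sum_i f(\omega_i)\exp\{\sqrt{-1}\,t\,(Gv^\circ)_i\}$, for rational $t$ and monomials $f$ in the profile coordinates, including $f=1$.

They check the scale, the tails and the shape of a candidate, respectively. Define

$$\Delta(v)=\sum_{j\ge1}2^{-j}\min\{1,|D_j(v)-\mathbb ED_j(\Pi v)|\},$$

and call a tame $v$ a *misfit* if $\Delta(v)>\{\mathbb E\Delta(\Pi v)\}^{1/2}$. Set $W(v)=0$ for constant $v$, and otherwise

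$$W(v)=\begin{cases}-\|Gv^\circ\|_\infty&\text{if $v$ is spiky},\\+\infty&\text{if $v$ is a misfit},\\T(v)&\text{otherwise}.\end{cases}$$

The first line rejects a spiky candidate whose spike leaves little trace in the residuals. After a random permutation this happens with probability at most about $p/n$, which is where the threshold enters.

### 4.3 Power for arbitrary designs

**Theorem 3.** *Let $\alpha\le1/2$, and take any sequence of designs and hypotheses with $\limsup p/n<\alpha$. Let $q=4$, or let $q=2$ and $r$ be bounded. Let the errors be i.i.d. from a fixed non-degenerate law with a finite moment of some order $q'>q$. Assume either that its characteristic function vanishes on no interval, or that $p/n\to0$. Then, for every $\delta\in(0,\alpha)$, the valid test (5) satisfies*

$$\sup_{\beta_0,\beta}\ \mathbb P\{T(y)>t_{\alpha-\delta}+\delta\ \text{ and the test accepts}\}\to0. \tag{6}$$

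*With probability tending to one, the inverted confidence region lies inside the F-ellipsoid with critical value $t_{\alpha-\delta}+\delta$ for $T$.*

Rows may have leverage one, the contrast may rest on a single observation, and for $q=4$ the rank $r$ may be proportional to $n$. The condition on the characteristic function holds for every law with an exponential moment of $|\epsilon_1|$. It also holds for every infinitely divisible law, such as Student's t.

**Corollary 1.** *Let $\gamma<\alpha\le1/2$ and $q=4$. Under i.i.d. normal errors, the power of (5) is at least the power of the level-$\alpha$ F-test minus $o(1)$. This holds uniformly over all designs with $p\le\gamma n$, all $R$, all coefficients and all error variances.*

For $\gamma\in(\alpha,1)$, Theorem 2(a) shows that every valid test has a worst-case shortfall of at least $1-\alpha/\gamma-o(1)$. The condition on the characteristic function cannot be dropped either, however small the positive limit of $p/n$.

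**Proposition 3.** *For every integer $b\ge2$, there are designs with $p/n\to1/b$ and $r=1$, and an error law with all moments finite, for which no valid test satisfies (6) for all $\delta$.*

## 5 Discussion

### 5.1 Other estimators and simultaneous inference

Proposition 1 uses only that least squares is regression equivariant and treats rows and blocks symmetrically. Its coverage bound therefore holds for any uniquely defined estimator with these properties, and for any norm. For example, $R=I_p$ and a weighted maximum norm give valid simultaneous intervals for all coefficients whenever $n>Mp$.

### 5.2 Open questions

The results are theoretical, and we report no simulations. The test (5) is valid but need not be exact. We give no efficient algorithm for it and no rate in (6). Its benchmark is the oracle F-test, which is not the most powerful test for non-normal errors.

It remains open whether an exact test can attain this benchmark for every design when $p/n\to\gamma\in(0,\alpha)$. Also open are the case $n=p/\alpha$, and whether a cyclic group can replace the random permutations in Theorem 1.

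## Appendix: Technical Proofs

The letter $C$ denotes constants that do not depend on $n$ or the design.

### A.1 Proofs for Section 2

**Proof of Proposition 1.** Since $A^T\mathbf 1=0$, C2 shows that $(S_0-\theta,S_1,\dots,S_m)$ is obtained by applying $R^T$ to the blocks of $(A^TA)^{-1}A^T\epsilon$. By A1, replacing $\epsilon$ with $\Pi^T\epsilon$ does not change its law. This replacement is the same as replacing $A$ with $\Pi A$.

The blocks of $\Pi A$ are exchangeable by C1, and permuting them permutes the estimates. This proves exchangeability. The region misses $\theta$ exactly when fewer than $k$ of the $\|S_j\|_\Omega$, $j\ge1$, are at least $\|S_0-\theta\|_\Omega$. That event has probability at most $k/M$, with equality in the absence of ties. If $\epsilon$ has a density, then so does $(S_0,\dots,S_m)$, and ties have probability zero. ∎

We use one fact from representation theory. Let the symmetric group on $l+1$ letters act on the vectors in $\mathbb R^{l+1}$ that sum to zero. The exterior powers $\Lambda^a$ of this representation, $0\le a\le l$, are absolutely irreducible and pairwise inequivalent (Fulton & Harris, 1991, Proposition 3.12 and Exercise 4.6).

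**Proof of Lemma 1.** Let $\xi\in\Lambda^s(\mathbf 1^\perp)$ be the exterior product of the columns of $Z$, which is a unit vector. The determinant equals $\langle\xi,(\Lambda^s\Pi)^T(\Lambda^sK)(\Lambda^s\Pi)\xi\rangle$. By Schur's lemma, the mean of the operator in this expression is a multiple of the identity. Its trace is $\binom hs$, and the space has dimension $\binom{n-1}s$. ∎

**Proof of Theorem 1.** Reparametrize so that $X^TX=I$.

(a) First let all of $P_0,\dots,P_m$ be independent and uniform. Define $K_j$ as in Step 1, with $K_0$ the projection onto $\mathbf 1^\perp$. Block orthogonalization gives

$$\det(A^TA)=\prod_{j=0}^m\det(X^TP_j^TK_jP_jX). \tag{7}$$

If the earlier factors are positive, $K_j$ has rank $h_j=n-1-jp\ge p$. By Lemma 1, the $j$th factor then has conditional mean $\binom{h_j}p/\binom{n-1}p>0$. Hence $\mathbb E\det(A^TA)>0$.

The determinant is unchanged when all the $P_j$ are multiplied on the left by one permutation. Therefore (4) exists, and under (4) the tuple $(\Pi P_0,\dots,\Pi P_m)$ has probability proportional to the determinant among all $M$-tuples. The determinant is symmetric in the blocks, which gives C1. Singular tuples have probability zero, which gives C2. Proposition 1 completes the proof of (a).

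(b) We show that every diagonal block of $(A^TA)^{-1}$ has mean at most $\kappa I$ under (4). By C1 and a rotation of the columns of $X$, it suffices to bound the last diagonal entry. This entry equals $\det(A_-^TA_-)/\det(A^TA)$, where $A_-$ omits the last column.

Its mean under (4) is at most the ratio of the means of these two determinants under independent uniform permutations. Only the last factor in (7) differs between them. By Lemma 1, the ratio is

$$\frac{\binom{h_m}{p-1}\big/\binom{n-1}{p-1}}{\binom{h_m}{p}\big/\binom{n-1}{p}}=\frac{n-p}{h_m-p+1}=\kappa .$$

Given $A$, assumption A1 implies that $A^T\epsilon$ has mean zero and covariance $\sigma^2A^TA$. So each of $S_0-\theta,S_1,\dots,S_m$ has mean zero and covariance at most $\kappa\sigma^2\Omega$. The second bound follows from $k\hat\rho^2\le\sum_{j\ge1}\|S_j\|_\Omega^2$. The third follows from Markov's inequality, since $0\in\mathcal I$ implies $\|\theta\|_\Omega^2\le2\|S_0-\theta\|_\Omega^2+2\hat\rho^2$.

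(c) The conditional means of the factors in (7) do not depend on the earlier draws, so Step 1 produces the law (4). To draw $P=P_j$ row by row, we need $O(n^2)$ conditional means of $\det(X^TP^TKPX)$, with $K=K_j$, given a partial assignment of a uniform $P$. Cohen (2016) computes related quantities for Ramanujan graphs.

Suppose $l+1$ positions are free, and let $P_*$ be any completion. Let $L\in\mathbb R^{n\times l}$ be an orthonormal basis of the vectors that are supported on the free positions and sum to zero. A uniform completion is $P=(I-LL^T+LQL^T)P_*$, where $Q$ represents a uniform permutation of $l+1$ letters. Thus $KPX=N_0+N_1QN_2$, where

$$N_0=K(I-LL^T)P_*X,\quad N_1=KL,\quad N_2=L^TP_*X.\qquad\text{Put }N=\begin{pmatrix}N_0&N_1\\N_2&0\end{pmatrix}.$$

For a set $S$ of $p$ rows, the Schur complement formula gives

$$\det(KPX)_S=\det\begin{pmatrix}(N_0)_S&(N_1)_SQ\\-N_2&I_l\end{pmatrix}=\sum_{|J|=|J'|}(-1)^{|J|}\det(Q_{J',J})\det(N_{S\cup J,\,[p]\cup J'}).$$

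The last step expands in the block $I_l$ and applies the Cauchy–Binet formula. Here $J$ ranges over subsets of the last $l$ rows of $N$, $J'$ over subsets of its last $l$ columns, and $[p]$ denotes its first $p$ columns.

The minors of $Q$ of order $a$ are the entries of $\Lambda^aQ$. By the Schur orthogonality relations, distinct minors are orthogonal, and those of order $a$ have mean square $1/\binom la$. Squaring and summing over $S$ gives

$$\mathbb E\det(X^TP^TKPX)=\sum_{a=0}^l c_a\Big/\binom la,\qquad c_a=\sum_{|S|=p,\ |J|=|J'|=a}\det(N_{S\cup J,\,[p]\cup J'})^2. \tag{8}$$

By Cauchy–Binet again, $c_a$ is the coefficient of $z^aw^a$ in

$$\det\{\operatorname{diag}(0_p,I_l)+\operatorname{diag}(I_p,zI_l)\,N^T\operatorname{diag}(I_n,wI_l)\,N\}.$$

This polynomial has degree at most $l$ in each variable, so it can be interpolated from $(l+1)^2$ determinants. ∎

**Proof of Proposition 2.** We may assume $\mathbb E\epsilon_1=0$. The matrix $X^+$ has at most $p+M$ columns, so Theorem 1 applies to it for large $n$, with a factor $\kappa^+\to1$. Conditions C1 and C2 carry over to $X$.

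Write $\Omega^{-1/2}\{S_j-\theta I(j=0)\}=Y_j^T\epsilon$, where $Y_j^TP_jU=I_r$. Choose $X^+$ orthonormal, with its first $p$ columns spanning the columns of $X$. Dropping regressors cannot increase the variance of a coefficient, so $\mathbb E\|Y_j\|_F^2\le r\kappa^+$. Consequently

$$\mathbb E\|Y_j-P_jU\|_F^2\le r(\kappa^+-1)\to0 .$$

The case $j=0$ proves the claim about $S_0$. For $j\ge1$ we may replace $Y_j^T\epsilon$ by $Z_j=(P_jU)^T\epsilon$. Given the permutations, each $Z_j$ has the law of $\Omega^{-1/2}(\hat\theta-\theta)$.

Let $u$ be a column of $U$, and let $z\le1$ be the squared distance from $P_1u$ to the span of $P_2X^+$. The corresponding diagonal entry of the inverse Gram matrix is at least $1/z$. Hence $\mathbb E(1-z)\le\mathbb E(1/z-1)\le\kappa^+-1$. It follows that $(P_1U)^TP_2U=o_P(1)$, and that the rows of $P_1U$ in the image of $B$ under $P_2$ have total norm $o_P(1)$. The same holds with the indices exchanged.

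Up to $o_P(1)$, the two images of $B$ therefore contribute to $Z_1$ and $Z_2$ through disjoint sets of errors. On all other rows, the weights have norm at most $(r/M)^{1/2}\to0$ and cross-product matrix $o_P(1)$. By Lindeberg's theorem along subsequences, the contributions of these rows are asymptotically jointly normal and independent.

Thus $\operatorname{cov}\{g(Z_1),g(Z_2)\}\to0$ for bounded Lipschitz $g$. As in Hoeffding (1952), exchangeability and Chebyshev's inequality give $m^{-1}\sum_{j\ge1}g(Z_j)-\mathbb Eg(Z_0)\to0$ in probability. The laws of $Z_0$ are tight, so the claim follows. ∎

### A.2 Two permutation inequalities

For a function $F$ of a uniform permutation, let $F^{jk}$ be its value after positions $j$ and $k$ are exchanged. The spectral gap of random transpositions (Diaconis & Shahshahani, 1981) gives

$$\operatorname{var}F\le\frac1{2n}\sum_{j<k}\mathbb E|F-F^{jk}|^2. \tag{9}$$

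**Lemma 2.** *Let $\Gamma$ be symmetric with $\Gamma\mathbf 1=0$, and let $F=(\Pi a)^T\Gamma\Pi b$ for $a,b\in\mathbb R^n$. Then $\mathbb EF=\operatorname{tr}(\Gamma)(a^Tb-n\bar a\bar b)/(n-1)$. For $n\ge4$,*

$$\operatorname{var}F\le C\|\Gamma\|_F^2\,\nu,\qquad \nu=n^{-1}\sum_ia_i^2b_i^2+n^{-2}\|a\|^2\|b\|^2 .$$

**Proof.** The mean follows from $\mathbb E\Pi^T\Gamma\Pi=\operatorname{tr}(\Gamma)(I-\mathbf 1\mathbf 1^T/n)/(n-1)$. Put $x=\Pi a$, $z=\Pi b$ and $c=\Gamma(e_j-e_k)$. Then

$$F-F^{jk}=(x_j-x_k)c^Tz+(z_j-z_k)c^Tx-(x_j-x_k)(z_j-z_k)(c_j-c_k).$$

Condition on the indices sent to $j$ and $k$. Since $c^T\mathbf 1=0$, the mean and variance formulas for sampling without replacement bound the conditional mean of $(c^Tz)^2$ by $C\|c\|^2(z_j^2+z_k^2+\|b\|^2/n)$. A similar bound holds for $c^Tx$. Hence $\mathbb E|F-F^{jk}|^2\le C\|c\|^2\nu$. Finally, $\sum_{j<k}\|c\|^2=n\|\Gamma\|_F^2$, and (9) applies. ∎

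### A.3 Proofs for Section 3

**Proof of Theorem 2.** We use the uncentred design (3) with $\beta_0=0$.

(a) Let $\beta=0$ and $\epsilon=\epsilon'+se_J$, where $\epsilon'\sim N(0,\sigma^2I)$ and $J$ is independent and uniform on $\{1,\dots,n\}$. Then A1 and $H_0$ hold. Given $J=i\le p$, the response has the law of the stated alternative. The sum of the $p$ powers is therefore at most $\alpha n$. For Remark 1, the perturbation $E$ moves each alternative by at most $|s|\|E\|/\sigma$ in total variation.

(b) Fix $\delta\in(0,1/4)$ and an integer $K>n^2$. We choose scales $\tau_1=1,\tau_2,\dots,\tau_K$ recursively, and write $\mathcal L_j$ for the uniform mixture of $N(0,\tau_1^2),\dots,N(0,\tau_j^2)$.

Given $\mathcal L_{j-1}$, choose $L$ such that, under this error law and for every $\beta$, the confidence set $\mathcal C$ has measure above $L$ with probability at most $\delta$. Then take $\tau_j\ge L/\delta$ so large that $N(0,\tau_j^2)$ and $\mathcal L_{j-1}*N(0,\tau_j^2)$ are within $\delta$ in total variation.

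Let the errors be i.i.d. from $\mathcal L_K$. Let $E_{ij}$ be the event that error $i$ comes from component $j$ and all other errors come from earlier components. These events are disjoint. Their union over $i\le p$ and $j\ge2$ has probability at least $(p/n)(1-n^2/K)$.

Given $E_{ij}$ with $i\le p$, the law of $y$ is within $\delta$ of the law of $X_*(\beta+se_i)+\epsilon'$. Here $s\sim N(0,\tau_j^2)$, and $\epsilon'$ is an independent i.i.d. sample from $\mathcal L_{j-1}$.

Now draw $\beta\sim N(0,\Lambda^2I)$ and put $\beta'=\beta+se_i$. For large $\Lambda$, and all $i$ and $j$, the pair $(\beta',s)$ is within $\delta$ in total variation of an independent pair with the same law of $s$. For an independent pair,

$$\mathbb P\{R^T\beta'-s\in\mathcal C(X_*\beta'+\epsilon')\}\le\delta+L/\tau_j\le2\delta .$$

So the coverage given $E_{ij}$, averaged over $\beta$, is at most $4\delta$. For some $\beta$, the overall coverage is then at most $1-(p/n)(1-n^2/K)(1-4\delta)$. Let $K\to\infty$ and $\delta\to0$.

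For tests, replace the requirement $\tau_j\ge L/\delta$ by the requirement that the rejection probability at $se_i+\epsilon'$ be at least $1-\delta$ for all $i\le p$. At $\beta=0$, the rejection probability given $E_{ij}$ is then at least $1-2\delta$, and the same limit applies. ∎

**Proof of Remark 2.** Put $c=r/\{\alpha(n-1)-p\}$, and let $H_X$ project onto the columns of $X$. Rejection under $H_0$ implies $\|H\epsilon\|^2>c\|G\epsilon\|^2$, and hence

$$\|H_X\epsilon\|^2+\|H\epsilon\|^2/c>\|\epsilon-\bar\epsilon\mathbf 1\|^2 .$$

By Lemma 2, the permutation mean of the left side is $(p+r/c)/(n-1)=\alpha$ times the right side. Apply Markov's inequality. ∎

### A.4 Proofs for Section 4

In the setting of Theorem 3, we have $d\ge n/2$ and $r\le d$ for large $n$.

**Lemma 3.** *If $d\ge n/2$, then $\zeta_n=\sup\{\mathbb E\Delta(\Pi v):v\text{ tame}\}\to0$.*

**Proof.** It suffices to show that $\operatorname{var}D_j(\Pi v)\to0$ for each $j$, uniformly over tame $v$. Note that $\|v^\circ\|_\infty\ge1$ and $\sum_i|v_i^\circ|^q\ge n$. Lemma 2 bounds the variance of (i) by $C\|v^\circ\|_\infty^2/n$, and the variance of (ii) by $C\|v^\circ\|_\infty^q/n$.

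For (iii), put $w=\Pi v^\circ$. Let $z$ be the image under $G$ of the vector with entries $f(\omega_i)\exp\{\sqrt{-1}\,t(Gw)_i\}$, so that $\|z\|^2\le n$. By Taylor's formula, exchanging $w_j$ and $w_k$ changes (iii) by at most

$$n^{-1}\{|t|\,|w_j-w_k|\,|z_j-z_k|+t^2(w_j-w_k)^2\}.$$

Both $\sum_{j<k}|z_j-z_k|^2$ and $\sum_{j<k}(w_j-w_k)^2$ are at most $n^2$. So (9) bounds the variance by $4(t^2+t^4)\|v^\circ\|_\infty^2/n$. All three bounds are $O(\log^{-2}n)$. ∎

Let $\mathcal A$ be the set of pairs $\omega=(g,a)$, where $g\in[0,1]$, $a=(a_j)$ consists of two ordered lists as in a profile, and $\sum_ja_j^2\le g(1-g)$. This set is compact under coordinatewise convergence. It contains every $\omega_i$, with equality in the constraint, because $G^2=G$.

For the characteristic function $\phi$ of a law with mean zero and variance one, put $\tilde\phi(t)=e^{t^2/2}\phi(t)=1+o(t^2)$ and

$$\Phi_\phi(\omega,t)=e^{-gt^2/2}\,\tilde\phi(gt)\prod_j\tilde\phi(a_jt).$$

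The $j$th entry of each list is at most $j^{-1/2}$ in absolute value. The product therefore converges uniformly for $\omega\in\mathcal A$ and bounded $t$, and $\Phi_\phi$ is continuous. For i.i.d. errors with this law, $\Phi_\phi(\omega_i,\cdot)$ is the characteristic function of $(G\epsilon)_i$.

The next lemma uses a contraction argument of the type found in Kagan et al. (1973). Deconvolution of residuals was proposed for the bootstrap by El Karoui & Purdom (2018).

**Lemma 4.** *Let $\phi$ and $\psi$ be two such characteristic functions, with $\Phi_\phi(\omega,\cdot)=\Phi_\psi(\omega,\cdot)$ for some $\omega=(g,a)\in\mathcal A$ with $g>1/2$. If $g=1$, or if $\phi$ vanishes on no interval, then $\phi=\psi$.*

**Proof.** If $g=1$ then $a=0$, and the claim is immediate. Otherwise put $b_j=a_j/g$, so that $\sum_jb_j^2\le\varrho=(1-g)/g<1$. The hypothesis reads

$$\tilde\phi(t)\prod_j\tilde\phi(b_jt)=\tilde\psi(t)\prod_j\tilde\psi(b_jt).$$

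Near zero, $\chi=\log\tilde\phi-\log\tilde\psi$ therefore satisfies $\chi(t)=-\sum_j\chi(b_jt)$. On a small symmetric interval, the supremum of $|\chi(t)|/t^2$ is finite and at most $\varrho$ times itself. So $\phi=\psi$ there.

Suppose $\phi=\psi$ on $[-t_0,t_0]$. The two products over $j$ then agree for $|t|\le t_0/\sqrt\varrho$. Only finitely many factors can vanish on this interval, and each has a nowhere dense zero set. Hence $\phi=\psi$ on a dense subset of the interval, and by continuity on all of it. Iterating proves the lemma. ∎

We also use a coupling, as in Bickel & Freedman (1983). Suppose that the empirical law of $x\in\mathbb R^n$ converges to $\mathcal L$ in the Wasserstein distance $\mathcal W_q$. Let $w$ be an i.i.d. sample from $\mathcal L$, rearranged to have the same ordering as $x$. Then

$$n^{-1}\sum_i|x_i-w_i|^q\to0\ \text{ in probability},\qquad \Pi w\ \text{ is an i.i.d. sample from }\mathcal L. \tag{10}$$

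**Proof of Theorem 3.** By location and scale invariance, we may assume that the error law $\mathcal L$ has mean zero and variance one. Let $\phi$ be its characteristic function.

*Step 1: reduction to a deterministic claim.* Fix $K>0$, and let $\xi_n\to0$ slowly enough. Let $\mathcal E_n$ be the set of vectors $\epsilon$ such that:

- the empirical law of $\epsilon$ is within $\xi_n$ of $\mathcal L$ in $\mathcal W_q$;
- $\epsilon$ is tame and is not a misfit;
- $n^{-1}\sum_i|(G\epsilon)_i|^{q'}\le K$.

The first property has probability tending to one, and so does tameness, because $\max_i|\epsilon_i|=O_P(n^{1/q'})$. Given tame order statistics, a misfit has probability at most $\zeta_n^{1/2}$ by Markov's inequality. The rows of $G$ have norm at most one, so the Marcinkiewicz–Zygmund inequality gives $\mathbb E|(G\epsilon)_i|^{q'}\le C$. Thus $\liminf\mathbb P(\epsilon\in\mathcal E_n)\ge1-C/K$.

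We claim that, for all large $n$,

$$\epsilon\in\mathcal E_n,\quad Gv=G\epsilon,\quad T(v)>t_{\alpha-\delta}+\delta\quad\Longrightarrow\quad\mathrm{pv}(v)\le\alpha. \tag{11}$$

Every candidate satisfies $Gv=G\epsilon$ and $T(v)=T(y)$, whatever the coefficients. Since $K$ is arbitrary, (11) implies both assertions of the theorem.

Suppose that (11) fails along a subsequence of deterministic pairs $(\epsilon,v)$. We pass to further subsequences freely. By Lemma 3, any sequence $x$ of tame vectors that are not misfits satisfies

$$D_j(x)-\mathbb ED_j(\Pi x)\to0\quad\text{for every }j. \tag{12}$$

The permutation mean of (i) is $n/(n-1)$, and $s_\epsilon\to1$. Applying (12) to $\epsilon$ gives $\|G\epsilon\|^2/d\to1$. Hence $s_v^2\ge\|Gv\|^2/n\ge1/3$ eventually, and

$$n^{-1}\sum_i|(Gv^\circ)_i|^{q'}\le C. \tag{13}$$

*Step 2: spiky candidates and misfits.* Suppose that $v$ is spiky. Put $s=\|v^\circ\|_\infty$ and fix $\eta\in(0,1/2)$. By (13), $\|Gv^\circ\|_\infty\le Cn^{1/q'}\le\eta s$ for large $n$.

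Choose an entry of $v^\circ$ of absolute value $s$, and condition on $\Pi$ sending it to position $i$. Since $G\mathbf 1=0$, the conditional mean of $(G\Pi v^\circ)_i$ is $\pm G_{ii}sn/(n-1)$. Its conditional variance is at most $n/(n-2)\le2$. If $G_{ii}\ge2\eta$, Chebyshev's inequality bounds the conditional probability of $|(G\Pi v^\circ)_i|\le\eta s$ by $2/(\eta s)^2$.

Since $\sum_i(1-G_{ii})=p+1$, at most $(p+1)/(1-2\eta)$ rows have $G_{ii}<2\eta$. Therefore

$$\mathrm{pv}(v)\le\frac{p+1}{n(1-2\eta)}+\frac2{(\eta s)^2}.$$

For small $\eta$ and large $n$ this is below $\alpha$, a contradiction. If $v$ is a misfit, then $\mathrm{pv}(v)\le\zeta_n^{1/2}\to0$, again a contradiction. So we may assume that $v$ is tame, is not a misfit, and satisfies (12).

*Step 3: scale and tails.* Statistic (i) gives $s_v\to1$. Put $\mu_l=n^{-1}\sum_i|v_i^\circ|^qI(|v_i^\circ|>l)$. By Lemma 2, the permutation mean of (ii) is $\{d/(n-1)\}\mu_l/\mu_0$.

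The fraction of indices with $|v_i^\circ|>l$ is at most $\min(1,l^{-2})$. Using (12), (13) and Hölder's inequality twice, we find for each fixed $l$ that

$$\mu_l/2\le C\mu_l^{1-1/q}\min(1,l^{-2})^{1/q-1/q'}+o(\mu_0),$$

with $C$ independent of $l$. The case $l=0$ shows that $\mu_0$ is bounded. It follows that $\limsup_n\mu_l\to0$ as $l\to\infty$. Along a subsequence, the empirical law of $v^\circ$ thus converges in $\mathcal W_q$ to a law with mean zero and variance one. Let $\psi$ be its characteristic function.

*Step 4: shape.* We may assume that the empirical law of $\omega_1,\dots,\omega_n$ converges weakly to a law $\pi$ on $\mathcal A$. As a function of $v^\circ$, a statistic $D$ of type (iii) is bounded and has Lipschitz constant at most $|t|/\sqrt n$. So (10) and (12) give

$$D(v)\to\int f\,\Phi_\psi(\cdot,t)\,d\pi,\qquad D(\epsilon)\to\int f\,\Phi_\phi(\cdot,t)\,d\pi .$$

The two limits are equal, because $\|Gv^\circ-G\epsilon^\circ\|=|s_v^{-1}-s_\epsilon^{-1}|\,\|G\epsilon\|=o(\sqrt n)$. By the Stone–Weierstrass theorem and continuity, $\Phi_\phi(\omega,\cdot)=\Phi_\psi(\omega,\cdot)$ for every $\omega$ in the support of $\pi$.

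Now $\int g\,d\pi=\lim d/n>1/2$, so the support contains a point with $g>1/2$. If $p/n\to0$, it contains a point with $g=1$. Lemma 4 gives $\psi=\phi$.

*Step 5: the critical value.* Take $w$ as in (10), with $x=v^\circ$. Let $\Gamma=r^{-1/2}\{H-(r/d)G\}$, so that $T(x)=x^T\Gamma x/(\|Gx\|^2/d)$. We have $\Gamma\mathbf 1=0$, $\operatorname{tr}\Gamma=0$ and $\|\Gamma\|_F^2=1+r/d\le2$.

The numerators of $T(\Pi v^\circ)$ and $T(\Pi w)$ differ by $(\Pi a)^T\Gamma\Pi b$, where $a=v^\circ-w$ and $b=v^\circ+w$. If $q=4$, this is $o_P(1)$ by Lemma 2, the Cauchy–Schwarz inequality and (10). If $q=2$, apply Cauchy–Schwarz and the mean formula of Lemma 2 to $H$ and $G$ separately. The mean absolute value given $w$ is then at most $2\sqrt r\,\|a\|\|b\|/(n-1)=o_P(1)$.

The same bounds show that the numerators are $O_P(1)$. Both denominators tend to one in probability, by the variance bound for (i) and by (10). Hence $T(\Pi v)-T(\Pi w)\to0$ in probability, and

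$$\mathrm{pv}(v)\le\zeta_n^{1/2}+\mathbb P\{T(\Pi v)>t_{\alpha-\delta}+\delta\}\le\mathbb P\{T(\Pi w)>t_{\alpha-\delta}\}+o(1)\le\alpha-\delta+o(1).$$

This contradiction proves (11). ∎

**Proof of Corollary 1.** By scale invariance, take the error variance to be one. Along any sequence of designs, hypotheses and coefficients, (6) bounds the shortfall by $\mathbb P\{t_\alpha<T(y)\le t_{\alpha-\delta}+\delta\}+o(1)$.

Let $\lambda=\|\theta\|_\Omega^2$. Pass to a subsequence on which $r$ is constant or diverges, $r/d$ converges, and $\lambda/\sqrt r$ converges in $[0,\infty]$. Then $T(y)$ either tends to infinity or has a continuous limit law, which is a shifted and scaled noncentral chi-squared law or a normal law. The null limit has a continuous quantile function. So the limit superior of the probability above tends to zero as $\delta\to0$. ∎

**Proof of Proposition 3.** We use a band-limited construction of the kind known from the study of higher-order autocorrelations (Jaming & Kolountzakis, 2003).

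Let $f$ be a density that is the square of a real even function whose Fourier transform is smooth and supported in $[-1/2,1/2]$. Then $f$ has all moments and only isolated zeros, and its characteristic function $\phi$ is supported in $[-1,1]$. For $L>b$, the densities $f_\pm(x)=f(x)\{1\pm\frac12\cos(Lx)\}$ have characteristic functions

$$\phi_\pm(t)=\phi(t)\pm\tfrac14\{\phi(t-L)+\phi(t+L)\}.$$

They have mean zero and a common variance $\sigma^2$.

If $t_1+\dots+t_b=0$, every non-zero term in the expansion of $\prod_j\phi_\pm(t_j)$ contains equally many shifts by $L$ and by $-L$. The product therefore does not depend on the sign. So the differences within a group of $b$ errors have the same joint law under $f_+$ and $f_-$.

Let $x_\alpha$ be the upper $\alpha$-quantile of $|\epsilon_1|$ under $f$. The corresponding quantiles under $f_\pm$ can coincide only if $\int_{-x_\alpha}^{x_\alpha}f(x)\cos(Lx)\,dx=0$. This integral is analytic in $L$ and positive at $L=0$, so we can choose $L>b$ where it is non-zero.

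Take a one-way layout with one group of size $1$, one group of fixed size $K$, and a growing number of groups of size $b$. Then $p/n\to1/b$. Test equality of the first two group means. Under $H_0$, the F-statistic converges in law to $(\epsilon_1-\bar\epsilon_K)^2/\{\sigma^2(1+1/K)\}$, where $\bar\epsilon_K$ is the mean error in the second group. This limit has a continuous, strictly increasing distribution function on $(0,\infty)$. For large $K$, its upper $\alpha$-quantiles under $f_\pm$ differ. Call the density with the smaller quantile $f_1$ and the other $f_2$.

Suppose that a valid test satisfies (6) under $f_1$. Set the first two means to zero, and draw the others independently from $N(0,\Lambda_n^2)$. If $\Lambda_n$ is large enough, the laws of the data in the groups of size $b$ under $f_1$ and $f_2$ differ by $o(1)$ in total variation. The likelihood ratio of the remaining $K+1$ observations is at most $3^{K+1}$.

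The event in (6), with the critical value of $f_1$, thus has vanishing probability under $f_2$ as well. For small $\delta$ and large $n$, the average Type I error under $f_2$ then exceeds $\alpha$. This contradicts validity. ∎
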